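# What Does a Relaxed State Adversary Certify? A Sharp Moment Law for Rare Attacks on Bounded-Step Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed state-adversarial training has been proposed as a substitute for domain randomization (DR). After each simulated transition, an adversary may move the state by at most $\epsilon$, with probability $p=1-\alpha$. We determine what a small cost against this adversary guarantees.

Consider a finite simulator whose steps have length at most $\delta$, a stationary policy, and a nonnegative state cost. Assume that $k=\lfloor\epsilon/\delta\rfloor\ge2$, that $0<p\le1/(k+8)$, and that the discount factor is close enough to one. We prove that the relaxed cost controls the $L^\tau$ norm of the nominal discounted cost, where
$$\tau=\frac{1+pk}{1-pk}.$$
The constant depends only on $\tau$, and no larger exponent holds uniformly over simulators and discount factors. The result gives a multiplicative guarantee for every DR prior whose likelihood ratio is bounded in the conjugate norm.

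For the long-run average cost of irreducible chains, the same number is a threshold. If each stationary flow is at most $\kappa<\tau$ times the reverse flow, the relaxed cost controls a stationary moment of order above one, regardless of size and mixing time. This fails for every $\kappa>\tau$.

## 1. Introduction

A reinforcement learning (RL) agent trained in simulation has little reason to avoid failures that the simulator almost never produces. The same failures may be common after deployment. Domain randomization (DR) tries to expose them by varying the parameters of the simulator (Tobin et al., 2017), which requires access to the parameters and a prior over them. Perturbing states requires neither (Kuang et al., 2022), but an adversary that acts at every step can make the task hopeless. Lien et al. (2023) therefore let the adversary act with probability $p=1-\alpha$, and interpret $\alpha$ as a substitute for the prior.

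Their theory leaves the strength of this substitute open in two respects. (1) The value of $\alpha$ that matches a prior is only shown to exist, and it may depend on the policy and the reward. (2) The bounds relating average-case and worst-case returns are additive and grow with the horizon, so they cannot resolve rare failures.

A corridor illustrates what one might hope for. Suppose a trap lies at its far end, and at every step the agent has a small chance of leaving through a long side passage. Let the adversary jump up to $k$ cells, and put $m=pk<1$. Forward jumps increase the speed along the corridor by a factor $1+m$. Backward jumps undo an exit with probability $m$. The escape rate per cell is thus multiplied by about $(1-m)/(1+m)$, and a failure probability $u$ becomes about $u^{(1-m)/(1+m)}$. A general simulator, however, has no distinguished forward direction, and its risk can rise and fall arbitrarily along a trajectory. This leads to our question: *What does a small relaxed cost guarantee in every simulator, and how does the guarantee depend on the attack probability and radius?*

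We show that the corridor is extremal among finite simulators with steps of length at most $\delta$. Our results concern stationary policies, nonnegative state costs, $k=\lfloor\epsilon/\delta\rfloor\ge2$, and $0<m<1$.

1. For $p\le1/(k+8)$ and sufficiently long horizons, the relaxed cost controls the moment of order $\tau=(1+m)/(1-m)$ of the nominal cost. We need no continuity, reversibility, or mixing assumption.
2. It controls nothing stronger. Every finitely supported cost distribution with at least half its mass at zero arises, for long horizons, in a simulator whose relaxed cost is at most $6\tau$ times its $L^\tau$ norm.
3. Under the conditions of the first result, one value of $\alpha$ protects against all DR priors, with a loss proportional to the $L^{\tau/(\tau-1)}$ norm of their likelihood ratio.
4. For long-run average costs, $\tau$ is also the degree of irreversibility at which size-independent moment bounds cease to exist.

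## 2. Related Work

**Domain Randomization and Relaxed Adversaries.** Jiang et al. (2021) relate average-case and worst-case returns through total variation distances. Lien et al. (2023) give a counterpart for state perturbations under bounded steps and Lipschitz rewards. We keep their bounded-step assumption and drop the Lipschitz one. Adversaries that act with a fixed probability have also been studied for actions (Tessler et al., 2019; Klima et al., 2019) and for unrestricted transitions (Wang & Zou, 2021).

**Robustness and Risk.** Conditional value-at-risk and exponential utility correspond to adversaries that reweight transition probabilities under a budget or a penalty (Chow et al., 2015; Osogami, 2012). Our adversary displaces the state at random times, so it is not described by such a reweighting. Our passage from moments to model error is the standard Hölder argument behind Rényi divergence bounds (Atar et al., 2015).

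**Biased Walks and Tampering.** The closest results concern a controller that chooses the next step of a process with probability $p$. Azar et al. (1996) introduced this model for walks on undirected graphs, and asked how much the controller can increase stationary probabilities. Haslegrave et al. (2022) show that it can raise the probability of any trajectory event from $u$ to $u^{1-p}$, using a sharp power-mean inequality of order $1/(1-p)$. They obtain the same power for stationary probabilities, with a loss proportional to the mixing time. Mahloujifar et al. (2019) prove the bound $u^{1-p}$ for general processes and correlated attack times. Olesker-Taylor et al. (2024) and Bukh & Dubroff (2026) study how such a controller speeds up the exploration of undirected graphs.

A state adversary with $\epsilon\ge2\delta$ can imitate this controller, which gives the moment order $1/\alpha$. That order does not improve with the radius, and it ignores the ability to undo past transitions. For $\alpha=0.95$ and $\epsilon=10\delta$, it is about $1.05$. The sharp order is $3$.

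## 3. Preliminaries

Let $\mathcal S$ be a finite state space with a metric $d$, let $P_0$ be the nominal transition kernel, and let $\gamma\in(0,1)$. We fix a stationary policy $\pi$ and write
$$P(s,s')=\sum_a\pi(a|s)P_0(s'|s,a).$$
Performance is measured by a cost $c:\mathcal S\to[0,\infty)$. For instance, $c$ may indicate failure, or it may be the reward shortfall $R_{\max}-\sum_a\pi(a|s)R(s,a)$.

For a fixed initial state $s_0$, the discounted cost is the random variable
$$G=\sum_{t\ge0}\gamma^tc(s_t).$$
Expectations and the norms $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ refer to the nominal chain unless stated otherwise. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

Our examples use graph metrics. Every finite metric embeds isometrically in an $L_\infty$ space, so they also apply to the norm used by Lien et al. (2023).

## 4. Guarantees of the Relaxed Objective

### 4.1. Relaxed State-Adversarial Costs

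**Definition 1** ($\delta$-Smooth Simulator; Lien et al., 2023)**.** A simulator is $\delta$-smooth if $P_0(s'|s,a)>0$ implies $d(s,s')\le\delta$.

**Definition 2** (Relaxed Cost)**.** Let $p=1-\alpha$ and $\mathcal Mf(s)=\max_{d(s,s')\le\epsilon}f(s')$. The relaxed cost $V_\alpha$ is the unique solution of
$$V_\alpha=c+\gamma P(\alpha V_\alpha+p\,\mathcal MV_\alpha).\tag{1}$$

Thus $V_\alpha(s_0)$ is the largest expected discounted cost that an adversary can cause if it receives an independent opportunity to attack, with probability $p$, after each transition.

**Remark 1.** Equation 1 describes the fixed point of temporal difference updates in which the attack is greedy for the value being learned. Lien et al. (2023) also define an attack that is greedy for the *nominal* value. That attack can be weaker, and our guarantees concern Equation 1.

Throughout the paper, we assume
$$k=\lfloor\epsilon/\delta\rfloor\ge2,\qquad m=pk\in(0,1),\qquad\text{and put}\quad\tau=\frac{1+m}{1-m}.\tag{2}$$

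### 4.2. A Sharp Moment Law

**Theorem 1** (The Relaxed Cost Controls the Moment of Order $\tau$)**.** In addition to Equation 2, suppose that
$$p\le\frac1{k+8},\qquad\ln\frac1\gamma\le\frac{(1-m)^4}{70k}.\tag{3}$$
Then, for every finite $\delta$-smooth simulator, stationary policy, nonnegative state cost, and initial state,
$$\|G\|_\tau\le8\tau^2\,V_\alpha(s_0).\tag{4}$$

The proof is in Appendix A. It has two main ingredients. (1) *Backward jumps:* subtracting a suitable combination of local maxima from $V_\alpha$ leaves a positive function that, after discounting, is a supermartingale of the nominal chain. (2) *Approaching high-risk states:* this supermartingale acquires a negative drift whenever the chain approaches a superlevel set of $V_\alpha$. Integrating over all levels shows that the drift pays for an additional factor of degree $\tau-1$.

**Theorem 2** (Nothing Stronger Is Controlled)**.** Assume Equation 2. Let $X\ge0$ take finitely many values, with $\Pr(X=0)\ge1/2$. For every $\gamma$ sufficiently close to one, depending on $X$, $p$, and $k$, there are a finite one-action $\delta$-smooth simulator, a nonnegative cost, and an initial state such that $G$ has the law of $X$ and
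$$V_\alpha(s_0)\le6\tau\|X\|_\tau.\tag{5}$$

The proof is in Appendix B. When both theorems apply, the smallest relaxed cost compatible with the law of $X$ lies between $\|X\|_\tau/(8\tau^2)$ and $6\tau\|X\|_\tau$. Taking $X$ to be the indicator of an increasingly rare event shows that the exponent in Equation 4 cannot be increased with any constant independent of the simulator and of $\gamma$.

**How restrictive are the hypotheses?** Suppose that a system has maximum speed $v_{\max}$ and is attacked $\lambda$ times per unit time, with $\lambda\epsilon<v_{\max}$. As the simulation time step shrinks, the conditions on $k$ and $p$ eventually hold, and
$$\tau\longrightarrow\frac{v_{\max}+\lambda\epsilon}{v_{\max}-\lambda\epsilon}.$$
The condition on $\gamma$ asks that the horizon be long compared with the time needed to travel a distance $\epsilon$.

Some lower bound on the radius is necessary. If $\epsilon<\delta$ and distinct states are at least $\delta$ apart, the adversary cannot move, and $V_\alpha(s_0)=\mathbb EG$. Shrinking the radius can therefore remove all control of the tail, whereas making a long-range attack rare retains it.

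### 4.3. Connecting the Relaxation Parameter with DR

Let $\mathcal D$ be any prior over transition kernels on $\mathcal S$. We draw one kernel from $\mathcal D$ and run $\pi$ from $s_0$. Let $W_T$ be the density of the resulting law of $(s_0,\dots,s_T)$ relative to the nominal law, when this density exists.

**Corollary 1** (One Relaxation Parameter for All Priors)**.** Under the hypotheses of Theorem 1, put $\tau'=\tau/(\tau-1)=(1+m)/(2m)$. For every $\mathcal D$ and $T$ for which $W_T$ exists,
$$\mathbb E_{\mathcal D}[G]\le8\tau^2\,\|W_T\|_{\tau'}\,V_\alpha(s_0)+\frac{\gamma^T\max c}{1-\gamma}.\tag{6}$$
The norm cannot be replaced by an $L^r$ norm with $1\le r<\tau'$, even with a constant depending on $p$, $k$, and $r$.

*Proof.* The first $T$ costs have expectation at most $\mathbb E[W_TG]$. Apply Hölder's inequality and Theorem 1, and bound the remaining costs by their maximum. Appendix B proves the last statement. ∎

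The corollary gives $\alpha$ a meaning that does not depend on the policy or the cost. To cover model error measured by a Rényi divergence of order $\tau'$, one chooses
$$1-\alpha=\frac1{(2\tau'-1)k},$$
subject to Equation 3.

### 4.4. Long-Run Costs and an Irreversibility Threshold

**The remaining dependence on the horizon.** For a persistent model error, $\|W_T\|_{\tau'}$ usually grows exponentially with $T$. It is preferable to compare long-run state frequencies. Whether this is possible, with a constant independent of the simulator, depends on the strength of its currents.

**Definition 3** ($\kappa$-Reversibility)**.** An irreducible chain $P$ with stationary distribution $\mu$ is $\kappa$-reversible if
$$\mu(s)P(s,s')\le\kappa\,\mu(s')P(s',s)\qquad\text{for all }s,s'.$$

Let $\bar V_\alpha$ be the largest long-run average cost that the relaxed adversary can cause.

**Theorem 3** (A Sharp Threshold for Stationary Moment Bounds)**.** Assume Equation 2, and put
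$$q=1+\frac{m(k-m)}{1-m^2}.$$

(a) If $\kappa<\tau$, there is a constant $C=C(p,k,\kappa)$ such that every finite $\delta$-smooth $\kappa$-reversible chain and every cost $c\ge0$ satisfy
$$\|c\|_{L^q(\mu)}\le C\,\bar V_\alpha.\tag{7}$$

(b) If $\kappa>\tau$, no such inequality holds with any exponent greater than one.

The proof is in Appendix C. In case (a), let $\nu$ be the long-run state distribution of the policy in any other environment, or its average under a DR prior. Hölder's inequality gives
$$\sum_s\nu(s)c(s)\le C\,\|\nu/\mu\|_{L^{q/(q-1)}(\mu)}\,\bar V_\alpha.$$
The constant involves neither the horizon, the number of states, nor the mixing time. For small $m$, the gain $q-1$ is approximately $pk^2$, which is quadratic in the radius.

## 5. Concluding Remarks

For rare attacks on bounded-step simulators with long horizons, we have identified the moment of the nominal cost that the relaxed objective controls. Its order is $(1+pk)/(1-pk)$, and the conjugate order determines the guarantee against DR priors. The same number is the irreversibility threshold for size-independent stationary bounds.

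**Limitations and Future Work.** Our results are sharp over the class of simulators. In a particular simulator, the relaxed cost may be much larger than the moment it controls, so the results do not rule out conservative policies. We have not determined the sharp discounted exponent for $k=1$, for $p>1/(k+8)$, or for short horizons. In Theorem 3, we do not claim that $q$ is optimal, and the case $\kappa=\tau$ remains open. Finally, the adversary in Equation 1 maximizes exactly, and it would be useful to know how much of the guarantee survives a gradient-based attack.

## Appendix A. Proof of Theorem 1

By adding a positive constant to $c$ and letting it tend to zero, we may assume $c>0$. Write $h=V_\alpha$ and
$$w=\frac p{1-m},\qquad\eta=\frac{k\ln(1/\gamma)}{(1-m)^2}.$$
Then $\tau=1+2kw$. Equation 3 gives $w\le1/8$, $p\le1/10$, and $\eta\le1/70$.

Call two states adjacent if $P$ has a positive transition between them in either direction. For $0\le j\le k$, let $M_j(s)$ be the maximum of $h$ within $j$ hops of $s$. Thus $M_0=h$, and $\delta$-smoothness gives $M_k\le\mathcal Mh$.

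If $P(s,s')>0$, the positive nondecreasing vectors $M=M(s)$ and $M'=M(s')$ satisfy
$$M_{j-1}\le M'_j,\qquad M'_{j-1}\le M_j\qquad(1\le j\le k).\tag{8}$$
For such vectors, put $D=\sum_{j=1}^k(M'_j-M_{j-1})$. Every summand is nonnegative.

### A.1. Removing the Value of Backward Jumps

By the intermediate value theorem, some $\zeta\in(0,\gamma)$ satisfies $\zeta=\gamma(\alpha+p\zeta^k)$. The weighted AM–GM inequality gives $\alpha+p\zeta^k\ge\zeta^m$. Hence
$$\zeta\ge\gamma^{1/(1-m)}=\gamma^{1+kw}.\tag{9}$$
Define
$$b_j=\gamma p\zeta^{k-1-j}\quad(0\le j<k),\qquad b=b_0,\qquad B=\sum_{j<k}b_j,\qquad Y=h-\sum_{j<k}b_jM_j.$$
These weights are motivated by the ladder-height law of a skip-free walk (see Asmussen, 2003), but we use only algebra.

The relations $\zeta b_j=b_{j-1}$, $b_{k-1}=\gamma p$, and $\zeta(1-b_0)=\gamma\alpha$ give
$$\gamma(\alpha M'_0+pM'_k)-\sum_{j<k}b_jM_j=\zeta Y(s')+\sum_{j<k}b_j(M'_{j+1}-M_j).$$
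Since $b_j\ge b$ and $\zeta<1$, Equation 1 implies
$$Y(s)\ge c(s)+\zeta\,\mathbb E_{s'\sim P(s,\cdot)}[Y(s')+bD].$$
Evaluating this at a minimizer of $Y$ shows that $Y>0$.

We have $kb\le B\le m$. Setting $y=Y/(1-B)$ and $v=b/(1-B)$, we obtain
$$0<y\le M_0-v(M_{k-1}-M_0),\qquad y(s)\ge c(s)+\zeta\,\mathbb E_{s'}[y(s')+vD].\tag{10}$$
By Equation 9, $p\ge b\ge p\zeta^k\ge p(1-(1-m)\eta)$. Therefore
$$w\ge v\ge w\,\frac{1-(1-m)\eta}{1+m\eta}\ge(1-\eta)w.\tag{11}$$

### A.2. A Deterministic Inequality

Define
$$\xi(x)=\int_1^x(1-\lambda^{-3/2})\frac{d\lambda}\lambda,\qquad\Pi(M)=\Big(e^{\xi(M_1/M_0)}\prod_{j=1}^kM_{j-1}M_j\Big)^{w}.$$
The function $\Pi$ is homogeneous of degree $\tau-1$, and $\Pi(M)\ge M_0^{\tau-1}$.

**Lemma 1** (The Drift Pays for the Growth of $\Pi$)**.** Let $M,M'$ be positive nondecreasing vectors satisfying Equation 8. If $0<y'\le M'_0-v(M'_{k-1}-M'_0)$, then
$$y'\,\Pi(M')\le e^{70w\eta^2}(y'+vD)\,\Pi(M).$$

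*Proof.* By homogeneity, assume $M'_0=1$, and put $z=(1-M_0)_+$.

For a level $\lambda>0$, let $r$ be the least $j$ with $M_j>\lambda$, with $r=k+1$ if there is none. Define $r'$ from $M'$ in the same way. Equation 8 gives $|r-r'|\le1$. Put
$$N(\lambda)=\#\{j\in\{1,\dots,k\}:r'\le j\le r\},\qquad\phi(r)=\sum_{j=1}^k\big(\mathbf 1[r\le j-1]+\mathbf 1[r\le j]\big).$$
Then $N\le2$, and
$$D=\int_0^\infty N\,d\lambda,\qquad\sum_{j=1}^k\ln\frac{M'_{j-1}M'_j}{M_{j-1}M_j}=\int_0^\infty\big(\phi(r')-\phi(r)\big)\frac{d\lambda}\lambda.$$
Moreover, $\phi(r')-\phi(r)=N$ when $r'=r-1$, and this difference is nonpositive otherwise.

*Upper bound on the growth of $\Pi$.* Below level $1$ we have $r'=0$. There $N=1$ on $[1-z,1)$ and $N=0$ elsewhere, so these levels contribute $\ln\frac1{1-z}$.

Since $M_1\ge1$, we also have $\xi(M_1/M_0)\ge\xi(\frac1{1-z})$. After subtracting this term, the contribution is at most
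$$\int_1^{1/(1-z)}\lambda^{-5/2}\,d\lambda=\int_0^z\sqrt{1-t}\,dt\le z-\frac{z^2}4.$$

The levels $\lambda\ge1$, together with $\xi(M'_1)$, contribute $\int_1^\infty E(\lambda)\,d\lambda/\lambda$, where
$$E(\lambda)=\phi(r')-\phi(r)+\mathbf 1[r'=1](1-\lambda^{-3/2}).$$
At these levels $r'\ge1$, and there are four cases.

- If $r'\ge2$, then $E\le N$.
- If $(r,r')=(2,1)$, then $N=2$ because $k\ge2$, and $E=3-\lambda^{-3/2}$.
- If $(r,r')=(1,1)$, then $N=1$ and $E\le1$.
- If $(r,r')=(0,1)$, then $E\le0$, because $\phi(1)-\phi(0)=-1$.

Thus $E\le N(3-\lambda^{-3/2})/2$ in all cases. For $\lambda=1+u$, Bernoulli's inequality gives
$$\frac{3-\lambda^{-3/2}}2\le1+\frac{3u}{4(1+u)}\le\frac{1+u}{1+u/4}.$$
Consequently,
$$\frac1w\ln\frac{\Pi(M')}{\Pi(M)}\le z-\frac{z^2}4+\int_0^\infty\frac{N(1+u)}{1+u/4}\,du,\tag{12}$$
where $N(1+u)$ is the value of $N$ at level $1+u$.

*Lower bound on the drift.* We have
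$$\ln\Big(1+\frac{vD}{y'}\Big)=\int_0^\infty\frac{vN(\lambda)}{y'+v\int_0^\lambda N}\,d\lambda.$$
Since $y'\le1$, the levels below $1$ contribute at least $\ln(1+vz)$. By Equation 11 and $w\le1/8$, this is at least $w(z-\eta z-z^2/16)$.

For $\lambda\ge M'_{k-1}$ we have $r'\ge k$, and hence $N\le1$. It follows that $\int_1^{1+u}N\le u+M'_{k-1}-1$. By the hypothesis on $y'$, the denominator at level $1+u$ is at most $1+(z+u)/8$. Therefore
$$\frac1w\ln\Big(1+\frac{vD}{y'}\Big)\ge z-\eta z-\frac{z^2}{16}+\int_0^\infty\frac{(1-\eta)N(1+u)}{1+(z+u)/8}\,du.\tag{13}$$

*Comparison.* Taking a common denominator, which is at least one, gives
$$\frac1{1+u/4}-\frac{1-\eta}{1+(z+u)/8}\le\Big(\eta+\frac z8-\frac{(1-2\eta)u}8\Big)_+.$$
Twice the integral of the right side is $8(\eta+z/8)^2/(1-2\eta)\le9(\eta+z/8)^2$. Hence the right side of Equation 12 exceeds that of Equation 13 by at most
$$\eta z-\frac{3z^2}{16}+9\Big(\eta+\frac z8\Big)^2=9\eta^2+\frac{13}4\eta z-\frac3{64}z^2\le\Big(9+\frac{169}3\Big)\eta^2\le70\eta^2.\qquad∎$$

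### A.3. A Supermartingale of Degree $\tau$

Let $L(s)=y(s)\Pi(M(s))$. Equation 3 gives $70w\eta^2\le kw\ln(1/\gamma)$, so Equation 9 yields $\gamma^\tau e^{70w\eta^2}\le\zeta$. By Lemma 1 and Equation 10,
$$\gamma^\tau\,\mathbb E_{s'}L(s')\le\big(y(s)-c(s)\big)\Pi(M(s))\le L(s)-c(s)h(s)^{\tau-1}.$$
Put $a_t=\gamma^tc(s_t)$ and $H_t=\gamma^th(s_t)$. Summing over time gives
$$I:=\mathbb E\sum_{t\ge0}a_tH_t^{\tau-1}\le L(s_0).\tag{14}$$

We next bound $L$ in terms of $h$. Positivity of $Y$ gives $M_j\le h/(b(k-j))$ for $j<k$. Applying the case $j=k-1$ at each state within one hop gives $M_k\le M_1/b$. Since $\xi(x)\le\ln x$ and $(k-1)(k-1)!\ge k!/2\ge(k/e)^k$,
$$\Pi(M)\le\Big(b^{-1}M_1^2\prod_{j=1}^{k-1}M_j^2\Big)^w\le h^{\tau-1}\,b^{-w}\Big(\frac e{kb}\Big)^{2kw}.$$
Now use $y\le h$, $1/b\le1.02/p$, $w/\tau\le p\le1/10$, and $2kw/\tau\le\min(1,2m)$. These give
$$\frac{L^{1/\tau}}h\le\Big(\frac{1.02}p\Big)^p\cdot1.02\,e\cdot m^{-2m}\le1.27\cdot2.78\cdot2.09<8.\tag{15}$$

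### A.4. From the Supermartingale to the Moment

The last step is a classical type of inequality for increasing processes (cf. Garsia, 1973; Cascante et al., 2004). We include its proof.

Let $K_t=\sum_{i<t}a_i$. Since $\mathcal Mh\ge h$, the nominal value is at most $h$. Thus
$$\mathbb E[G-K_t\mid s_0,\dots,s_t]\le H_t.$$

If $\tau\le2$, then $G^\tau\le\tau\sum_ta_t(G-K_t)^{\tau-1}$. The conditional Jensen inequality gives $\mathbb EG^\tau\le\tau I$.

If $\tau>2$, then
$$G^\tau=\tau(\tau-1)\int_0^Gu^{\tau-2}(G-u)\,du\le\tau^2\sum_ta_tK_{t+1}^{\tau-2}(G-K_t).$$
Condition the $t$-th term on $s_0,\dots,s_t$, and then use $K_{t+1}\le G$. Hölder's inequality for the measure $\mathbb E\sum_ta_t(\cdot)$ gives
$$\mathbb EG^\tau\le\tau^2\,(\mathbb EG^\tau)^{\frac{\tau-2}{\tau-1}}\,I^{\frac1{\tau-1}}.$$

Since $G$ is bounded, both cases give $\mathbb EG^\tau\le\tau^{2\tau}I$. Equations 14 and 15 complete the proof. ∎

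## Appendix B. Proof of Theorem 2 and Sharpness of Corollary 1

Assume that $X$ is not identically zero. Let $\lambda_1,\dots,\lambda_J$ be its positive values, and put $\lambda_*=3^{1/\tau}\|X\|_\tau$.

For $\rho>1$ close to one, let $\chi=p\sum_{j<k}\rho^j<1$. Define $\theta\in(0,1)$ by
$$\theta\rho(\alpha+p\rho^k)+(1-\theta)\chi=1.\tag{16}$$
As $\rho\downarrow1$,
$$\frac1\theta-1=\frac{\rho(\alpha+p\rho^k)-1}{1-\chi}=(\tau+o(1))(\rho-1).$$
Let $n_i$ be the least positive integer with $\lambda_*\rho^{n_i}\ge\lambda_i$. Then
$$\sum_i\Pr(X=\lambda_i)\theta^{-n_i}\longrightarrow\sum_i\Pr(X=\lambda_i)\max(1,\lambda_i/\lambda_*)^\tau\le\frac12+\frac13.$$
Fix $\rho$ so that the left side is at most one and $1/(1-\chi)\le\tau$. The latter is possible because $1/(1-m)<\tau$. Let $\gamma$ satisfy $\gamma^{n_i}\ge1/2$ for all $i$.

**The simulator.** Attach to the root $s_0$ a corridor of $n_i$ states for each $i$. Attach a separate infinite side passage to the root and to every corridor state. The metric is $\delta$ times the distance in this tree, so an attack moves the state by at most $k$ hops. The transitions are as follows.

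- The root enters corridor $i$ with probability $\Pr(X=\lambda_i)\theta^{1-n_i}$. These probabilities sum to at most $\theta$. Otherwise it enters its passage.
- A nonfinal corridor state advances with probability $\theta$, and otherwise enters its passage.
- The final state of a corridor enters its passage.
- Passage states move outward deterministically.

The final state of corridor $i$ costs $\gamma^{-n_i}\lambda_i\le2\lambda_i$, and all other states cost zero. That state is reached with probability $\Pr(X=\lambda_i)$, at time $n_i$. Hence $G$ has the law of $X$.

**An upper bound on the relaxed cost.** Define $\psi(l)=\rho^{-l}$ for integers $l\le0$, and
$$\alpha\psi(l)=p\sum_{j=1}^{k-1}\psi(l-j)\qquad(l\ge1).$$
We have $\alpha\psi(1)\le\chi-p<\alpha$. By induction, $\psi$ is positive and nonincreasing. The recursion also gives
$$\alpha\psi(l+1)+p\psi(l+1-k)=\begin{cases}\psi(l),&l\ge1,\\ \chi,&l=0.\end{cases}\tag{17}$$

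Let $A=2\lambda_*/(1-\chi)$. Set $f=A\rho^n$ at a corridor state at distance $n$ from the root, including the root itself. Set $f=A\rho^n\psi(l)$ at depth $l$ of its passage.

At a corridor state, $\mathcal Mf\le A\rho^{n+k}$. At a passage state, $\mathcal Mf\le A\rho^n\psi(l-k)$. Indeed, an attack from there either stays in the passage at depth at least $l-k$, or ends within distance $n+k-l$ of the root.

We claim that $f\ge c+P(\alpha f+p\mathcal Mf)$.

- In the passages, this follows from Equation 17.
- At the root and at nonfinal corridor states, it follows from Equations 16 and 17, together with $\chi<1$.
- At the final state of corridor $i$, it follows from $A\rho^{n_i}(1-\chi)\ge2\lambda_i$.

The function $f$ is bounded and nonnegative, and the operator in Equation 1 is a monotone contraction. Hence $V_\alpha(s_0)\le A<6\tau\|X\|_\tau$.

Finally, truncate every passage at a large depth and make its end absorbing. The law of $G$ is unchanged. The attacked state moves at most $k+1$ hops per step, so discounting makes the change in $V_\alpha(s_0)$ arbitrarily small. This proves Theorem 2. ∎

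**Sharpness of Corollary 1.** Let $X$ equal $1$ with probability $u\le1/2$, and $0$ otherwise. Let $\mathcal D$ be concentrated on the kernel that follows the single corridor to its end. Then $\mathbb E_{\mathcal D}G=1$.

For all large $T$, the density $W_T$ equals $1/u$ on an event of nominal probability $u$, and zero elsewhere. Thus
$$\|W_T\|_r\,V_\alpha(s_0)\le6\tau\,u^{1/r-1/\tau'}.$$
Letting $T\to\infty$ and then $u\to0$ rules out every $r<\tau'$. ∎

## Appendix C. Proof of Theorem 3

### C.1. Reduction to Increments

Since $\alpha>0$, every stationary adversary induces an irreducible chain. In a finite MDP with this property, the average-cost optimality equation has a solution (Puterman, 1994, Section 8.4). Thus some function $h$ satisfies
$$h+\bar V_\alpha=c+Pg,\qquad g=\alpha h+p\mathcal Mh.$$
If $c\not\equiv0$, then $\bar V_\alpha>0$, and we rescale so that $\bar V_\alpha=1$. Since $g\ge h$,
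$$c(s)-1\le\sum_{s'}P(s,s')\big(h(s)-h(s')\big)_+.$$
Let $Q(s,s')=\mu(s)P(s,s')$. By Jensen's inequality, part (a) follows once we bound
$$\sum_{s,s'}Q(s,s')\big(h(s)-h(s')\big)_+^q\tag{18}$$
by a constant depending only on $p$, $k$, and $\kappa$.

### C.2. An Auxiliary Path

We reduce the estimate to one dimension, in the spirit of the localization method of Lovász & Simonovits (1993). Put
$$\Delta(s,s')=g(s')-Pg(s),\qquad\sigma(s)=\sum_{s'}P(s,s')\Delta(s,s')_+=\sum_{s'}P(s,s')\Delta(s,s')_-.$$

Draw $(x_0,x_1)$ from $Q$. At step $i\ge1$, stop if $\Delta(x_i,x_{i-1})\le0$. Otherwise $\sigma(x_i)>0$, because $P(x_i,x_{i-1})>0$ by $\kappa$-reversibility. In that case, draw $x_{i+1}=s'$ with probability $P(x_i,s')\Delta(x_i,s')_-/\sigma(x_i)$, and set
$$r_i=\frac{\Delta(x_i,x_{i-1})}{\Delta(x_i,x_{i+1})_-}.$$
Set $r_i=0$ once the path has stopped. The path is finite, since $g(x_{i+1})<g(x_{i-1})$ at every step.

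The $\kappa$-reversibility of $P$ gives $\sum_xQ(x,s)\Delta(s,x)_+\le\kappa\mu(s)\sigma(s)$. By induction on $n$,
$$\mathbb E\big[r_1\cdots r_n;\ (x_n,x_{n+1})=(s,s')\big]\le\kappa^nQ(s,s').$$
In particular,
$$\mathbb E[r_1\cdots r_n]\le\kappa^n.\tag{19}$$

### C.3. A Large Increment Forces a Large Product

Let $a=1/(1-m)$, set $x_i=x_0$ for $i<0$, and define
$$e_i=h(x_i)-h(x_{i+1})+a,\qquad A_i=e_{i-1}+p\sum_{j=2}^{k+1}e_{i-j},\qquad U_i=e_i-p\sum_{j=0}^{k-1}e_{i-j}.$$
By $\delta$-smoothness, $g(x_i)\ge\alpha h(x_i)+ph(x_{i-k})$. Also, $Pg\le h+1$. Substituting these inequalities gives
$$\Delta(x_i,x_{i-1})\ge A_i-2a,\qquad-\Delta(x_i,x_{i+1})\le U_i.\tag{20}$$

Choose $T>2a$ so that $\Lambda=(1-2a/T)\tau>\kappa$. Suppose that $e_0\ge p^{-k}T$.

If all earlier $e_j$ are positive and $e_{i-1}\ge T$, Equation 20 shows that the path continues and that $U_i>0$. Since $k\ge2$, it follows that
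$$e_i\ge pe_{i-1}>0,\qquad r_i\ge(1-2a/T)\,A_i/U_i.\tag{21}$$
The path is finite, so there is a first $n$ with $e_n<T$. Equation 21 holds for $1\le i\le n$, and it implies $n>k$.

Write $\ell_i=\ln e_i$. Apply the weighted AM–GM inequality to $A_i/(1+m)$, and also to
$$e_i=(1-m)\frac{U_i}{1-m}+p\sum_{j=0}^{k-1}e_{i-j}.$$
This gives
$$\ln\frac{A_i}{U_i}\ge\ln\tau+\sum_{j=1}^{k+1}\omega_j(\ell_{i-j}-\ell_i),\qquad\omega_j=\frac{\mathbf 1[j=1]+p\,\mathbf 1[j\ge2]}{1+m}+\frac{p\,\mathbf 1[j<k]}{1-m}.$$
Direct summation shows that $\sum_jj\omega_j=q$ and $\sum_j\omega_j\ge1$.

Let $\Omega_j=\sum_{l>j}\omega_l$ and $\Psi_i=\sum_{j=0}^k\Omega_j\ell_{i-j}$. Then $\Omega_0\ge1$, $\sum_j\Omega_j=q$, and the last inequality becomes
$$\ln(A_i/U_i)\ge\ln\tau+\Psi_{i-1}-\Psi_i.$$
We use this for $k<i\le n$. For $i\le k$, we use $A_i/U_i\ge e_{i-1}/e_i$. Equation 21 bounds the two boundary terms:
$$\Psi_k-\ell_k\ge(q-1)\ln(p^ke_0),\qquad\Psi_n\le q\ln(p^{-k}T).$$
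Multiplying the estimates yields
$$r_1\cdots r_n\ge\Lambda^ne_0^q/C_1,\qquad C_1=\tau^k(p^{-2k}T)^q.$$

Consequently, every auxiliary path satisfies
$$\big(h(x_0)-h(x_1)\big)_+^q\le(p^{-k}T)^q+C_1\sum_{n\ge1}\Lambda^{-n}r_1\cdots r_n.$$
By Equation 19, the quantity in Equation 18 is at most $(p^{-k}T)^q+C_1\kappa/(\Lambda-\kappa)$. This proves part (a).

### C.4. Failure Above the Threshold

Take a cycle of $n>2k$ states, with metric $\delta$ times the cycle distance. Move clockwise with probability $\kappa/(1+\kappa)$, and counterclockwise otherwise. The chain is $\kappa$-reversible with uniform stationary distribution. Let $c$ be the indicator of one state.

Lift the attacked walk to the integers. Under every adversary, its increments have absolute value at most $k+1$. Their conditional mean is at least
$$\frac{\kappa-1}{\kappa+1}-m,$$
which is positive because $\kappa>\tau$. Hence there are $\beta>0$ and $\theta<1$, independent of $n$ and of the adversary, such that each increment $Z$ satisfies $\mathbb E[e^{-\beta Z}\mid\text{past}]\le\theta$.

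The probability of being back at an integer $t$ steps after first visiting it is therefore at most $\theta^t$. Each integer is thus visited at most $1/(1-\theta)$ times in expectation. During the first $t$ steps, at most $2(k+1)t/n+1$ lifts of the costly state are reachable. It follows that
$$\bar V_\alpha\le\frac{2(k+1)}{(1-\theta)n}.$$
On the other hand, $\|c\|_{L^r(\mu)}=n^{-1/r}$. For every $r>1$, the ratio $\|c\|_{L^r(\mu)}/\bar V_\alpha$ is unbounded as $n\to\infty$. This proves part (b). ∎
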